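# Complexity of subspheres fitting for directional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentric subspheres are fitted by least squares to $n$ observations of $K$ directions on $S^m$. Under the slicing loss the fitted axis is an eigenvector. We ask how well the fit can be computed under the intrinsic, extrinsic and naive extrinsic losses when $m$ is not fixed. The problem is NP-hard already for $K=1$, yet it has a polynomial-time approximation scheme. The number of directions governs the cost of accuracy. For bounded $K$, relative error $\epsilon$ is reached in time $2^{\mathrm{poly}(1/\epsilon)}$ times a fixed polynomial. For unbounded $K$, no function of $\epsilon$ times a fixed polynomial suffices unless FPT = W[1].

## 1. Introduction

When a body twists or bends about an axis, the direction vectors attached to it move along circles with a common center. Schulz et al. (2015) estimate the axis by fitting these circles, and Jung (2016) studies the estimator on $S^m$. Given $x_{ij}\in S^m$, $i\le n$, $j\le K$, the estimator minimizes

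$$F(c,\mathbf r)=\frac1{nK}\sum_{i,j}L\{\arccos(c\cdot x_{ij}),r_j\},\qquad c\in S^m,\ \mathbf r\in[0,\pi]^K. \tag{1}$$

The case $K=1$, often with large $m$, is the basic step of principal nested spheres (Jung, Dryden and Marron, 2012).

Jung (2016) gives a common asymptotic theory for the global minimizers under four losses $L$, and observes that one of them, the slicing loss, leads to an eigenvalue problem. We ask what the other three cost to minimize, and whether the cost depends on the number of subspheres that share the axis.

Write $F(c)=\min_{\mathbf r}F(c,\mathbf r)$ and $F^*=\min_cF(c)$. An *$\epsilon$-fit* is an axis with $F(c)\le(1+\epsilon)F^*$. The data are rational, with total bit length $B$. Our results are summarized as follows.

**Proposition 1.** *Let $L$ be the intrinsic, extrinsic or naive extrinsic loss, and let $m$ be part of the input.*

*i) An $\epsilon$-fit can be found in time $f(K,\epsilon)\,\mathrm{poly}(B)$, and also in time $B^{g(\epsilon)}$ whatever $K$ is.*

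*ii) Time $f(K)\,\mathrm{poly}(B/\epsilon)$ is impossible unless P = NP, and time $f(\epsilon)\,\mathrm{poly}(B)$ is impossible unless FPT = W[1].*

The closest published guarantees that we know of concern one Euclidean sphere in fixed dimension. Har-Peled (2007) finds an $\epsilon$-fit in time $O(n+\mathrm{poly}(\log n,1/\epsilon))$, with a polynomial that depends on the dimension. Epstein and Feldman (2020) construct coresets for unsquared distances. Our first bound carries over to Euclidean spheres, with an exponent that depends on neither the dimension nor $\epsilon$ (Corollary 5).

An approximation scheme is not to be taken for granted here. Fitting a hyperplane with $p$th powers of distances, $p>2$, is NP-hard to approximate within some constant factor (Deshpande, Tulsiani and Vishnoi, 2011; Guruswami et al., 2012).

## 2. Fitting concentric subspheres

Put $N=nK$, $\rho_{ij}=\rho_{ij}(c)=\arccos(c\cdot x_{ij})$ and $Z_j=n^{-1}\sum_i\exp(\sqrt{-1}\,\rho_{ij})$. The slicing loss is $(\cos\rho-\cos r)^2$. The other losses are weighted versions of it,

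$$L(\rho,r)=W(\rho,r)(\cos\rho-\cos r)^2 .$$

| Loss | $L(\rho,r)$ | $W(\rho,r)$ | Best radius $r_j(c)$ |
|---|---|---|---|
| Intrinsic | $(\rho-r)^2$ | $\left(\frac{\rho-r}2\right)^2\big/\left(\sin\frac{\rho-r}2\sin\frac{\rho+r}2\right)^2$ | $n^{-1}\sum_i\rho_{ij}$ |
| Extrinsic | $4\sin^2\frac{\rho-r}2$ | $1\big/\sin^2\frac{\rho+r}2$ | $\arg Z_j$, or $\pi/2$ if $Z_j=0$ |
| Naive extrinsic | $4\left(\sin\frac\rho2-\sin\frac r2\right)^2$ | $1\big/\left(\sin\frac\rho2+\sin\frac r2\right)^2$ | $2\arcsin\left(n^{-1}\sum_i\sin\frac{\rho_{ij}}2\right)$ |

From now on $L$ is one of these three. The letter $C$ denotes a constant that may change from line to line, and is absolute unless stated otherwise. We use four elementary facts.

**(F1)** $\sqrt L$ is 1-Lipschitz in each argument. Hence moving the axis, or each radius, or each data point, by an angle at most $\theta$ changes $\sqrt F$ by at most $\theta$.

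**(F2)** $W\ge1/4$, and $|\partial_\rho\log W|+|\partial_r\log W|\le C/(\sin\rho+\sin r)$. This holds because $\sin\frac{\rho+r}2$ and $\sin\frac\rho2+\sin\frac r2$ are both at least $(\sin\rho+\sin r)/2$.

**(F3)** $r_j(c)$ lies between $\min_i\rho_{ij}$ and $\max_i\rho_{ij}$. For the intrinsic and naive losses it is 1-Lipschitz in $c$. In the naive case, differentiate and use $n^{-1}\sum_i\cos(\rho_{ij}/2)\le\cos(r_j/2)$.

**(F4)** For a pair $p=(j,i,i')$ with $i<i'$, put $v_p=x_{ij}-x_{i'j}$. Then

$$F(c)=\sum_pw_p(c)(v_p\cdot c)^2,\qquad w_p(c)=\frac{\kappa_j}{Kn^2}W(\rho_{ij},\rho_{i'j}),$$

where a term with $v_p\cdot c=0$ is zero. For the intrinsic and naive losses $\kappa_j=1$, and this is the pairwise formula for a variance. For the extrinsic loss $\kappa_j=2/(1+|Z_j|)$, since the mean loss of direction $j$ is $2-2|Z_j|$.

*Remark 1.* Let $\lambda_0$ be the least eigenvalue of the pooled covariance matrix of the $K$ directions, which is the minimal slicing loss. If $\lambda_0=0$, a null vector fits exactly under every loss. Otherwise (F2) and the rationality of the matrix give $F^*\ge\lambda_0/4\ge2^{-\mathrm{poly}(B)}$. We assume the latter.

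*Remark 2.* We describe the algorithms in exact arithmetic. They use elementary functions, symmetric eigendecompositions and convex quadratic programs. By Remark 1, the scales that occur and the errors that the proofs tolerate are at least $2^{-\mathrm{poly}(B/\epsilon)}$. An approximate eigendecomposition is exact for a nearby matrix, so $\mathrm{poly}(B/\epsilon)$ bits of precision suffice. The axis is returned as an unnormalized rational vector.

## 3. Main results

### 3.1 Sums of nearly quadratic ridge functions

An axis is, roughly, a combination of a few data points plus a remainder that is almost orthogonal to all of them. Trying all such combinations puts $1/\epsilon$ in the exponent of $N$. The following lemma avoids this.

Fix $M\ge1$. On a Euclidean space $H$, consider

$$G(u)=\sum_{i=1}^{N}\omega_i(b_i\cdot u)(\alpha_i+a_i\cdot u)^2,\qquad Q(u)=Q(0)+q\cdot u+u\cdot Pu,$$

under three assumptions.

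* **(A1)** $P\succeq0$ and $\sum_ia_ia_i^T+P=I$. Also $\|b_i\|\le1$, $\|q\|\le M$ and $\sum_i\alpha_i^2\le M$.
* **(A2)** $\omega_i(0)=1$, $0\le\omega_i\le M$ and $|\omega_i(s)-\omega_i(s')|\le M|s-s'|^{1/2}$.
* **(A3)** For each $i$, the vectors $a_i$ and $b_i$ are linearly dependent.

**Lemma 2.** *For $0<\eta<1$ one can compute a finite set $\mathcal U\subset H$, using $2^{\mathrm{poly}(1/\eta)}\mathrm{poly}(N,\dim H)$ operations and evaluations of the $\omega_i$, with the following property. For every $\|u\|\le M$ there is $\tilde u\in\mathcal U$ such that*

$$G(\tilde u)\le G(u)+\eta,\qquad|Q(\tilde u)-Q(u)|\le\eta,\qquad\|\tilde u\|^2\le\|u\|^2+\eta .$$

The proof is in Section 4.1. It shows that one part of a solution can be exchanged for another with the same values of $G$, $Q$ and the norm, provided the remainder is almost orthogonal to a few test vectors. Only a bounded number of partial solutions then has to be kept.

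### 3.2 Approximation and hardness

**Theorem 3.** *For $0<\epsilon\le1/2$ and all $m,n,K$, an $\epsilon$-fit can be computed deterministically in time*

*i) $(K/\epsilon)^{O(K)}\,2^{\mathrm{poly}(1/\epsilon)}\,\mathrm{poly}(B)$;*

*ii) $(nK/\epsilon)^{O(1/\epsilon^2)}\,\mathrm{poly}(B)$.*

The hypothesis FPT ≠ W[1] states that the existence of a $k$-clique in a graph cannot be decided in time $f(k)$ times a polynomial, for any computable $f$ (Downey and Fellows, 1995).

**Theorem 4.** *i) For $K=1$, finding an $\epsilon$-fit with $\epsilon=1/(Cnm^2)$ is NP-hard.*

*ii) For $n=2$, no algorithm finds an $\epsilon$-fit in time $f(\epsilon)\,\mathrm{poly}(B)$ with $f$ computable, unless FPT = W[1].*

These two theorems give Proposition 1. In particular, the factor in Theorem 3(i) cannot be made polynomial in $K$ or in $1/\epsilon$, under the stated hypotheses.

**Corollary 5.** *Given $p_1,\dots,p_n\in\mathbb Q^m$, one can find in time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(B)$ a sphere or hyperplane whose sum of squared Euclidean distances to the points is within a factor $1+\epsilon$ of the minimum.*

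The polynomial in $1/\epsilon$ has high degree. These results classify the problem, and we do not propose the algorithms for practical use.

*Remark 3.* Several ingredients come from elsewhere.

* The splitting estimate (2) is a quantitative relative of the lemma of Brezis and Lieb (1983), used in the spirit of concentration-compactness (Lions, 1984).
* Keeping a few representative partial solutions is a theme of parameterized algorithms (Monien, 1985).
* Our norm-decrease arguments are that of the perceptron (Novikoff, 1962). See Zhang (2002) for covering numbers obtained by such arguments, and Brandão and Harrow (2015) for optimization by enumerating small covering nets.
* Enumerating the few concave directions of a quadratic program is due to Vavasis (1992). Random combinations of eigenvectors are used for rounding by Deshpande, Tulsiani and Vishnoi (2011).
* Stereographic projection was used for circle fitting by Strandlie et al. (2000).

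## 4. Technical details

### 4.1 Proof of Lemma 2

In this proof, constants may depend on $M$. Let $\zeta$ be a small constant multiple of $\eta^2$, and put $\tau=\zeta^6$, $k=\lceil\zeta^{-2}\rceil$ and $A=I-P$. Define

$$G_\infty(h)=\sum_i\omega_i(b_i\cdot h)(a_i\cdot h)^2,$$

$$\Phi(u)=(G(u),Q(u),\|u\|^2),\qquad\Phi_\infty(h)=(G_\infty(h),\,h\cdot Ph,\,\|h\|^2).$$

*Step 1: splitting.* For $\|z\|\le3M$ put $y_i=\alpha_i+a_i\cdot z$, $g_1=\sum_i\omega_i(b_i\cdot z)y_ia_i$, $g_2=q+2Pz$, and

$$T_z=\sum_i\{y_i^2+(a_i\cdot z)^2\}b_ib_i^T+g_1g_1^T+g_2g_2^T+zz^T .$$

By (A1) and (A2), $\sum y_i^2\le C$ and $\operatorname{tr}T_z\le C$. We claim that for $\|h\|\le M$,

$$\|\Phi(z+h)-\Phi(z)-\Phi_\infty(h)\|\le C\,(h\cdot T_zh)^{1/4}. \tag{2}$$

The last two coordinates of the difference are $g_2\cdot h$ and $2z\cdot h$, which satisfy the bound. With $f_i=a_i\cdot h$, $\beta_i=b_i\cdot z$ and $\gamma_i=b_i\cdot h$, the first coordinate is

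$$2g_1\cdot h+\sum_i\{\omega_i(\beta_i+\gamma_i)-\omega_i(\beta_i)\}(y_i^2+2y_if_i)+\sum_i\{\omega_i(\beta_i+\gamma_i)-\omega_i(\gamma_i)\}f_i^2 .$$

By (A2) and Hölder's inequality, the two sums are at most $C(\sum y_i^2\gamma_i^2)^{1/4}$ and $C(\sum f_i^2\beta_i^2)^{1/4}$ in absolute value. By (A3), $f_i\beta_i=(a_i\cdot z)\gamma_i$. This proves (2). In the same way,

$$|G_\infty(h)-h\cdot Ah|\le C\Big\{\sum_i(a_i\cdot h)^2(b_i\cdot h)^2\Big\}^{1/4}. \tag{3}$$

From an orthonormal eigenbasis of $T_z$, let $\mathcal T(z)$ collect the vectors with eigenvalue at least $\tau^2$. There are at most $C\tau^{-2}$ of them. If $|e\cdot h|\le\tau$ for all $e\in\mathcal T(z)$, then $h\cdot T_zh\le C\tau^2$, and the right side of (2) is at most $C\sqrt\tau$.

*Step 2: the algorithm.* Let $\mathcal E$ consist of orthonormal eigenvectors for the $k$ largest eigenvalues of $P$, or of a full eigenbasis if $\dim H\le k$. Partition $\mathbb R^3$ into cubes of side $\tau$.

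Start from $\mathcal Z=\{0\}$ and run $\lceil M^2/\zeta^2\rceil+1$ rounds. Vectors of norm above $3M$ are discarded during the rounds. A round begins with

$$\mathcal L_0=\{z,\ z\pm\zeta b_i:\ z\in\mathcal Z,\ i\le N\}.$$

For $s=0,1,\dots,\lceil M^2/\tau^2\rceil$, group the vectors $z\in\mathcal L_s$ by the cube containing $\Phi(z)$, and choose one representative from each group. Let $\pi_sz$ be the representative of $z$, and put

$$\mathcal L_{s+1}=\{z\pm\tau e:\ z\in\mathcal L_s,\ e\in\mathcal T(z)\cup\mathcal T(\pi_sz)\cup\mathcal E\}.$$

The round ends by replacing $\mathcal Z$ with $\bigcup_s\pi_s(\mathcal L_s)$.

Only $C\tau^{-3}$ cubes are met, so $|\mathcal Z|\le C\tau^{-5}$ after every round. The factor $N$ therefore does not accumulate from round to round, and $|\mathcal L_s|\le N2^{\mathrm{poly}(1/\eta)}$ throughout.

The output $\mathcal U$ consists of all vectors

$$z+\kappa k^{-1/2}\sum_{e\in\mathcal E}\pm e,$$

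where $z$ belongs to any of the sets $\mathcal Z$, the signs are arbitrary, and $\kappa\in[0,M]$ is a multiple of $\zeta$.

*Step 3: exchanges.* Fix $\|u\|\le M$. We follow a pair $(z,h)$ through the rounds, starting from $(0,u)$.

At the start of a round, if $|b_i\cdot h|>\zeta$ for some $i$, transfer $\pm\zeta b_i$ from $h$ to $z$. With the right sign, $\|h\|^2$ falls by more than $\zeta^2$. Whether or not this happens, $z\in\mathcal L_0$.

At level $s$, if $|e\cdot h|>\tau$ for some $e\in\mathcal T(z)\cup\mathcal T(\pi_sz)\cup\mathcal E$, transfer $\pm\tau e$ from $h$ to $z$. Then $z\in\mathcal L_{s+1}$, and $\|h\|^2$ falls by more than $\tau^2$. So at some level $s\le M^2/\tau^2$ no such $e$ exists. At that level replace $z$ by $\pi_sz$, leave $h$ unchanged, and end the round.

Transfers preserve $z+h$. By Step 1, applied to both $z$ and $\pi_sz$, the replacement changes $\Phi(z+h)$ by at most $C\sqrt\tau$. The total change over all rounds is at most $C\sqrt\tau/\zeta^2=C\zeta\le1$. By induction $\|h\|\le M$ and $\|z+h\|\le2M$, so our $z$ is never discarded.

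The norm of $h$ never increases. Hence some round ends with $\max_i|b_i\cdot h|\le\zeta$, and we stop there. Let $h_0$ be the projection of $h$ orthogonal to $\mathcal E$, so that $\|h-h_0\|\le\sqrt k\,\tau$. By (2) and (3),

$$\Phi(u)=\Phi(z)+(h_0\cdot Ah_0,\ h_0\cdot Ph_0,\ \|h_0\|^2)+O(\sqrt\zeta). \tag{4}$$

*Step 4: the remainder.* If $h_0\cdot Ph_0=0$, take $\tilde u=z$. Otherwise $|\mathcal E|=k$. Let $\bar p$ be the mean of the $k$ largest eigenvalues of $P$, and put $\kappa^2=h_0\cdot Ph_0/\bar p\le\|h_0\|^2$. For every choice of signs, $h'=\kappa k^{-1/2}\sum_{\mathcal E}\pm e$ satisfies

$$h'\cdot Ph'=h_0\cdot Ph_0,\qquad\|h'\|^2\le\|h_0\|^2,\qquad h'\cdot Ah'\le h_0\cdot Ah_0 .$$

Rounding $\kappa$ down to a multiple of $\zeta$ affects these relations by $O(\zeta)$.

For independent random signs, $\mathbb E\,h'\cdot T_zh'\le C/k$. By the Cauchy–Schwarz and Khintchine inequalities,

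$$\mathbb E\sum_i(a_i\cdot h')^2(b_i\cdot h')^2\le3\sum_i\mathbb E(a_i\cdot h')^2\,\mathbb E(b_i\cdot h')^2\le C/k .$$

So for some signs, (2) and (3) give

$$\Phi(z+h')=\Phi(z)+(h'\cdot Ah',\,h'\cdot Ph',\,\|h'\|^2)+O(\sqrt\zeta).$$

Comparison with (4) shows that $\tilde u=z+h'$ has the required properties. ∎

### 4.2 Proofs of the main results

To *guess* a quantity means to try every value in a stated list. Each algorithm returns the candidate axis with the least $F$, so it is enough that one sequence of guesses succeeds.

**Proof of Theorem 3(i).** Let $\eta$ be a small constant multiple of $\epsilon^2$, and put $\xi=\eta^2/K$.

*Step 1: guesses.* Let $c^*$ be optimal and $r_j^*=r_j(c^*)$. Guess powers of two $\Lambda$ and $\delta$ with

$$F^*\le\Lambda\le2F^*,\qquad\delta\le\max\Big\{\eta\sqrt{F^*},\ \min_j\min(r_j^*,\pi-r_j^*)\Big\}<2\delta .$$

By (F3), some $x_0\in\{\pm x_{ij}\}$ is within angle $2\delta$ of $c^*$. Guess it, and guess $\hat t_0\in[1-2\delta^2,1]$ within $\xi\delta^2$ of $c^*\cdot x_0$.

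Move each $r_j^*$ to the nearest point of $[\delta,\pi-\delta]$. A radius moves only if $\delta\le\eta\sqrt{F^*}$, so by (F1) the loss grows by a factor at most $1+C\eta$.

For the intrinsic and naive losses, (F3) gives $|r_j^*-r_j(x_0)|\le C\delta$. The same holds for the extrinsic loss if $|Z_j(c^*)|\ge1/2$, since $Z_j$ is 1-Lipschitz. In these cases guess $\hat r_j$ from a grid of mesh $\xi\delta$ around $r_j(x_0)$.

In the remaining case the mean loss of direction $j$ exceeds 1. We may then move $r_j^*$ into $[\eta,\pi-\eta]$ at a further factor $1+C\eta$, and guess $\hat r_j$ from a grid of mesh $\xi\eta$ in that interval. All radius grids are taken inside $[\delta,\pi-\delta]$.

There are $(K/\eta)^{O(K)}\mathrm{poly}(B)$ guesses in all. Put $\delta_0=\delta$, and for $j\ge1$ put $\delta_j=\min(\hat r_j,\pi-\hat r_j)\ge\delta$ and $\hat t_j=\cos\hat r_j$. For the right guesses,

$$F(c^*,\mathbf r^*)\le(1+C\eta)F^*,\qquad|\cos r_j^*-\hat t_j|\le2\xi\delta_j^2. \tag{5}$$

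*Step 2: a surrogate loss.* For $y=(c,t_1,\dots,t_K)\in\mathbb R^{m+1+K}$, write $t_0=c\cdot x_0$ and $\ell_{ij}(y)=c\cdot x_{ij}-t_j$. Extend $\arccos$ continuously by constants outside $[-1,1]$, and put $W_j(\ell)=W(\arccos(\hat t_j+\ell),\hat r_j)$. Define $G=G_1+G_2$ and $Q$ by

$$G_1(y)=\frac1{N\Lambda}\sum_{i,j}W_j(\ell_{ij}(y))\,\ell_{ij}(y)^2,\qquad G_2(y)=\sum_{j=0}^K\frac{(t_j-\hat t_j)^2}{\eta^2\delta_j^4},\qquad Q(y)=\frac{|c|^2-1}{\delta^2}.$$

Suppose $G_2(y)\le4$ and $|Q(y)|\le\eta$, and put $\bar c=c/|c|$ and $\cos\bar r_j=t_j/|c|$. Then $\cos\bar r_j$ is within $C\eta\delta_j^2$ of $\hat t_j$, and $\bar c\cdot x_{ij}$ is within $C\eta\delta_j^2$ of $\hat t_j+\ell_{ij}(y)$. The corresponding angles differ by at most $C\sqrt\eta\,\delta_j$. Since $\bar c\cdot x_{ij}-\cos\bar r_j=\ell_{ij}(y)/|c|$, fact (F2) yields

$$F(\bar c,\bar{\mathbf r})=\{1+O(\sqrt\eta)\}\,\Lambda\,G_1(y). \tag{6}$$

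Let $y^*=(c^*,\cos\mathbf r^*)$. Then $Q(y^*)=0$, and $G_2(y^*)\le8\eta^2$ by (5). Thus (5) and (6) give

$$G(y^*)\le F^*/\Lambda+C\sqrt\eta\le2. \tag{7}$$

*Step 3: regularity of the weights.* Put $s_{ij}=\sin\rho_{ij}(x_0)$, $\sigma_{ij}=\delta_j(\delta_j+s_{ij})$ and $\ell^0_{ij}=x_0\cdot x_{ij}-\hat t_j$. For $R\ge1$ and $|\beta|,|\beta'|\le R$, we claim that

$$|\log W_j(\ell^0_{ij}+\sigma_{ij}\beta)-\log W_j(\ell^0_{ij}+\sigma_{ij}\beta')|\le C\sqrt{R|\beta-\beta'|}. \tag{8}$$

By (F2), it suffices to bound the change of $\arccos(x_0\cdot x_{ij}+\sigma_{ij}\beta)$ by $C\delta_j\sqrt{R|\beta-\beta'|}$. If $s_{ij}\le8R\delta_j$, then $\sigma_{ij}\le9R\delta_j^2$, and we use that $\arccos$ is Hölder of order $1/2$. Otherwise $R\sigma_{ij}\le s_{ij}^2/4$, so the argument stays at least $s_{ij}^2/4$ away from $\pm1$. The derivative in $\beta$ is then at most $2\sigma_{ij}/s_{ij}\le4\delta_j$ in absolute value. This proves (8).

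For any vector $v$,

$$|v\cdot x_{ij}|\le|v\cdot x_0|+|v|\,s_{ij}. \tag{9}$$

Hence if $G_2(y)$ and $|c-x_0|/\delta$ are bounded by a constant, then $|\ell_{ij}(y)-\ell^0_{ij}|\le C\sigma_{ij}$. By (8), the weights at such a point $y$ are within constant factors of $W_j(\ell^0_{ij})$.

*Step 4: application of the lemma.* Consider the strictly convex quadratic

$$D(y)=\frac1{N\Lambda}\sum_{i,j}W_j(\ell^0_{ij})\,\ell_{ij}(y)^2+G_2(y)+\frac{|c-x_0|^2}{\delta^2}.$$

By (7) and Step 3, $D(y^*)\le C_0$ for an absolute constant $C_0$. Compute the minimizer $y^\circ=(c^\circ,t^\circ)$ of $D$, and abandon the guess if $D(y^\circ)>C_0$. Put $W^\circ_{ij}=W_j(\ell_{ij}(y^\circ))$. For $u=(v,u_1,\dots,u_K)$, with $u_0=v\cdot x_0$, define

$$\|u\|^2=\frac1{N\Lambda}\sum_{i,j}W^\circ_{ij}\,\ell_{ij}(u)^2+\sum_{j=0}^K\frac{u_j^2}{\eta^2\delta_j^4}+\frac{|v|^2}{\delta^2}.$$

By Step 3 this is within constant factors of $D(y^\circ+u)-D(y^\circ)$. So $\|y^*-y^\circ\|\le C_1$ for an absolute constant $C_1$.

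In this Euclidean structure, $G_1(y^\circ+u)$ has the form required by Lemma 2, with

$$a_{ij}\cdot u=\Big(\frac{W^\circ_{ij}}{N\Lambda}\Big)^{1/2}\ell_{ij}(u),\qquad b_{ij}\cdot u=\frac{\ell_{ij}(u)}{\sigma_{ij}},\qquad\omega_{ij}(\beta)=\frac{W_j(\ell_{ij}(y^\circ)+\sigma_{ij}\beta)}{W^\circ_{ij}} .$$

The terms of $G_2$ are included with $b=0$ and $\omega=1$. The quadratic part of $Q$ is $|v|^2/\delta^2$.

We check the assumptions with an absolute $M\ge C_1$. Assumption (A3) is evident, and $\sum aa^T+P=I$ by the definition of the norm. By (9),

$$|\ell_{ij}(u)|\le(2\eta\delta_j^2+\delta s_{ij})\|u\|\le\sigma_{ij}\|u\|,$$

so $\|b_{ij}\|\le1$. Next, $\sum\alpha^2=G(y^\circ)\le CD(y^\circ)\le C$. The linear part of $Q$ is bounded because

$$|c^\circ\cdot v|\le|u_0|+|c^\circ-x_0||v|\le C\delta^2\|u\|.$$

Finally, extend $\omega_{ij}$ by constants outside $|\beta|\le C_1+1$. This does not alter $G(y^\circ+u)$ for $\|u\|\le C_1+1$, and (A2) then follows from (8).

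Apply the lemma to $u=y^*-y^\circ$. It supplies a candidate $\tilde y=y^\circ+\tilde u$ with $\|\tilde u\|\le C_1+1$, $|Q(\tilde y)|\le\eta$ and $G(\tilde y)\le G(y^*)+\eta\le4$. By (6) and (7), its normalized axis has loss at most $(1+C\sqrt\eta)F^*$. ∎

**Proof of Theorem 3(ii).** There are now too many radii to guess, so we eliminate them by (F4). Let $\eta$ be a small constant multiple of $\epsilon$, and let $k\ge\eta^{-2}$ be an integer. The letter $x$ ranges over the data.

*Step 1: stability of the weights.* The formula for $w_p(y)$ makes sense for every $y\in\mathbb R^{m+1}$ with all $|y\cdot x|<1$. Put $q_y(v)=\sum_pw_p(y)(v_p\cdot v)^2$, so that $F(c)=q_c(c)$.

By (F2), $\log W$ is Lipschitz in the coordinates $\operatorname{artanh}\cos\rho$ and $\operatorname{artanh}\cos r$. The change in $\log\kappa_j$ is at most the average change of the angles $\rho_{ij}$. Also $\operatorname{artanh}'s\le1/(1-|s|)$. Consequently, if $|(\tilde y-y)\cdot x|\le\theta_x(1-|y\cdot x|)$ with all $\theta_x<1$, then

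$$\Big|\log\frac{w_p(\tilde y)}{w_p(y)}\Big|\le C_2\sum_x\nu_p(x)\log\frac1{1-\theta_x}. \tag{10}$$

Here $C_2$ is absolute, and $\nu_p$ is a probability vector depending only on $p$.

*Step 2: from the ball to the sphere.* Let $|z|<1$, and let $U\perp z$ be a subspace of dimension $k$. Let $u$ be uniform on the sphere of radius $\sqrt{1-|z|^2}$ in $U$. We claim that

$$\mathbb EF(z+u)\le(1+C\eta)\,\mathbb Eq_z(z+u). \tag{11}$$

Write $P_U$ for the projection onto $U$. We have $u\cdot x=\xi_x\sqrt{1-|z|^2}\,|P_Ux|$, where $\xi_x$ has density proportional to $(1-\xi^2)^{(k-3)/2}$. By Cauchy–Schwarz, $|z\cdot x|+\sqrt{1-|z|^2}\,|P_Ux|\le1$. So (10) applies with $\theta_x=|\xi_x|$, and Jensen's inequality gives

$$\frac{w_p(z+u)}{w_p(z)}-1\le\sum_x\nu_p(x)\{(1-|\xi_x|)^{-C_2}-1\}.$$

For large $k$, the stated density shows that the right side has $L^2$ norm at most $C/\sqrt k$. Moreover $\mathbb E\{v_p\cdot(z+u)\}^4\le3[\mathbb E\{v_p\cdot(z+u)\}^2]^2$. Applying Cauchy–Schwarz to each term of (F4) proves (11).

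*Step 3: guessing the weights.* Let $V$ be a subspace of dimension at least 2, and let $F_V\ge F^*$ be the minimum of $F$ on $V\cap S^m$. Move a minimizer by at most $\eta\sqrt{F^*}$ along a great circle in $V$, to a point $c^*$ at angle at least $\eta\sqrt{F^*}/(4N)$ from every $\pm x$. By (F1), $F(c^*)\le(1+C\eta)F_V$.

Put $\gamma_x=1-|c^*\cdot x|$ and $\gamma=\min_x\gamma_x$. Guess $\Lambda\in[F_V,2F_V]$, $g\in[(1-\eta)\gamma,\gamma]$, and $x_0\in\{\pm x\}$ with $c^*\cdot x_0=1-\gamma$. There are $\mathrm{poly}(B/\eta)$ possibilities.

Let $\perp$ denote projection orthogonal to $x_0$. Then $|c^{*\perp}|^2\le4g$ and $|x^\perp|\le\sqrt{2\gamma_x}+\sqrt{2\gamma}\le3\sqrt{\gamma_x}$.

Start from $y=(1-g)x_0$. While some $e=\pm x^\perp/|x^\perp|$ has $(c^*-y)\cdot e>\eta\sqrt g$, add $\eta\sqrt g\,e$ to $y$. Each step lowers $|(c^*-y)^\perp|^2$ by more than $\eta^2g$, so there are at most $4/\eta^2$ steps. We can therefore guess the final $y$ among $(2N+1)^{4/\eta^2}$ vectors. It satisfies $|(c^*-y)\cdot x|\le4\eta\gamma_x$ for all $x$.

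Thus $c^*$ belongs to the convex set

$$\mathcal C=\{z\in V:\ |z|\le1,\ |(z-y)\cdot x|\le5\eta(1-|y\cdot x|)\text{ for all }x\}.$$

By (10), $q_z=\{1+O(\eta)\}q_y$ for every $z\in\mathcal C$.

*Step 4: a convex program.* Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $q_y$ on $V$, and let $E$ be the span of the first $k$ eigenvectors. If $\dim V\le k$, put $E=V$ and $\lambda_{k+1}=\infty$. Define

$$\lambda=\min\{\lambda_{k+1},\ \Lambda/(\eta g)\},\qquad J(z)=q_y(z)+\lambda(1-|z|^2).$$

Since $|c^*-x_0|\le2\sqrt g$, we can guess $e\in E$ within $\eta\sqrt g$ of $P_Ec^*$ among $(C/\eta)^k$ points. The function $J(z)+\lambda|P_Ez-e|^2$ is convex on $V$. Its minimizer $z$ over $\mathcal C$ satisfies

$$J(z)\le q_y(c^*)+\eta\Lambda\le(1+C\eta)F_V .$$

Suppose $\lambda<\lambda_{k+1}$. Then $1-|z|^2\le J(z)/\lambda\le2\eta g$. By (10), normalizing $z$ changes the weights by factors $1+O(\eta)$. So $F(z/|z|)\le(1+C\eta)F_V$, and we have a candidate axis.

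Suppose instead that $\lambda=\lambda_{k+1}$. The span of the first $k+1$ eigenvectors contains a $k$-dimensional $U\perp z$, and for this $U$ we have $\mathbb Eq_y(z+u)\le J(z)$. Let $V'$ be the span of $z$ and these eigenvectors. By (11), or directly if $|z|=1$, we get $F_{V'}\le(1+C\eta)F_V$.

Run Steps 3 and 4 with $V=\mathbb R^{m+1}$ and $k=\lceil\eta^{-2}\rceil$. Run them again on each resulting $V'$, with $k+2$ in place of $k$. As $\dim V'\le k+2$, the second run produces only axes. One candidate has loss at most $(1+C\eta)F^*$, and the total time is $(N/\eta)^{O(1/\eta^2)}\mathrm{poly}(B)$. ∎

**Proof of Theorem 4.** Both reductions produce an inverse-polynomial gap in $F^*$. By (F1), the data may therefore be replaced by nearby rational points of the sphere.

*i)* Given quadruples of indices from $\{1,\dots,d\}$, with repetitions allowed, it is NP-complete to decide whether some $\sigma\in\{\pm1\}^d$ sums to zero on each quadruple. This is positive 2-in-4 satisfiability, a case of the dichotomy theorem of Schaefer (1978).

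For a quadruple $S$, let $x_S$ be the normalization of $\sum_{a\in S}e_a$. Take as data all $\pm e_a$ and all $\pm x_S$, with $K=1$ and $m=d-1$. For the three losses in turn, define $\psi$ by

$$\psi(s^2)=\arcsin^2s,\qquad2-2\sqrt{1-s^2},\qquad1-\tfrac12\big(\sqrt{1-s}+\sqrt{1+s}\big).$$

Let $\bar\psi$ be the average of $\psi((c\cdot x)^2)$ over the data. By antipodal symmetry, $F(c)=\bar\psi$ for the first two losses and $F(c)=2-2(1-\bar\psi)^2$ for the third. In each case $F$ increases with $\bar\psi$ at slope at least 1.

Each $\psi$ is a power series with nonnegative coefficients and no constant term. Its linear and quadratic coefficients are at least $5/128$. Since $\sum c_a^2=1$, convexity gives

$$\frac n2\bar\psi\ \ge\ d\,\psi(1/d)+\frac5{128}\Big\{\sum_a(c_a^2-1/d)^2+\sum_S(c\cdot x_S)^2\Big\}.$$

A solution $\sigma$ gives $\frac n2\bar\psi=d\,\psi(1/d)$ at $c=\sigma/\sqrt d$.

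Suppose there is no solution. For any $c$, let $\bar c=\operatorname{sign}(c)/\sqrt d$, with $\operatorname{sign}0=1$. Some $S$ has $|\bar c\cdot x_S|\ge1/(2\sqrt d)$, so either $|c-\bar c|$ or $|c\cdot x_S|$ is at least $1/(4\sqrt d)$. Since $\sum_a(c_a^2-1/d)^2\ge|c-\bar c|^2/d$, the expression in braces is at least $1/(16d^2)$. The two cases thus differ in $F^*$ by at least $1/(Cnd^2)$, while $F^*\le\pi^2$.

*ii)* We encode cliques in a quartic polynomial, and then realize the quartic by pairs of data points.

*Step 1: the quartic.* Given a graph and $k\ge3$, put $M=1+k+\binom k2$, $\zeta=1/(100M)$ and $\omega=10^{-6}M^{-4}$. Let a unit vector $c\in\mathbb R^d$ have a coordinate $c_0$, a coordinate $c_a$ for each vertex, and a coordinate $c_e$ for each edge. Define

$$\begin{aligned}H(c)={}&(c_0^2-1/M)^2+\omega\sum_ac_a^2+\sum_ac_a^2(c_a-c_0)^2\\&+\sum_{e=ab}c_e^2\{(c_e-c_0)^2+(c_a-c_0)^2+(c_b-c_0)^2\}.\end{aligned}$$

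If there is a $k$-clique, give the value $M^{-1/2}$ to $c_0$ and to its vertices and edges. Then $H(c)=\omega k/M$.

Conversely, suppose $H(c)<\omega(k+\frac12)/M\le\omega$. We may assume $c_0\ge0$, and the first term gives $|\sqrt Mc_0-1|\le\zeta/10$. Call a coordinate *active* if it is within $\zeta/\sqrt M$ of $c_0$. Let $A$ be the set of active vertices, and let $A'$ be the set of active edges with both ends in $A$.

The coordinates outside $\{0\}\cup A\cup A'$ have sum of squares at most $\omega M/\zeta^2=\zeta$. Those inside satisfy $|Mc_i^2-1|\le3\zeta$. Hence

$$1+|A|+|A'|\ge M\frac{1-\zeta}{1+3\zeta}>M-1,\qquad|A|(1-3\zeta)<k+\tfrac12 .$$

So $|A|\le k$ and $|A'|\ge\binom k2$, which means that $A$ is a $k$-clique. The minimum of $H$ therefore detects a clique with a gap of $\omega/(2M)$.

*Step 2: a weighted quadratic.* Write

$$H(c)=M^{-2}+\sum_ic_i^2\Big\{h_i+\sum_{\mu\in\mathcal M_i}(\mu\cdot c)^2\Big\},$$

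where $|h_i|\le1$ and each $\mathcal M_i$ has at most three vectors, of norm at most $\sqrt2$. For small $\kappa$ define

$$\Gamma(c)=\sum_ic_i^2\Big\{4-|\mathcal M_i|+\kappa^2h_i+\sum_{\mu\in\mathcal M_i}\frac1{1-\kappa^2(\mu\cdot c)^2}\Big\}.$$

On the unit sphere, $\Gamma=4+\kappa^2(H-M^{-2})+O(\kappa^4)$ with an absolute constant. Take $\kappa^2$ to be a small multiple of $M^{-5}$. Then $\min\Gamma$ detects a clique with a gap of at least $M^{-10}/C$. The function has the form

$$\Gamma(c)=\sum_{l=1}^{J}\frac{(v_l\cdot c)^2}{1-(\mu_l\cdot c)^2},\qquad J\le4d,\quad|v_l|\le3,\quad|\mu_l|\le\tfrac14 .$$

*Step 3: the data.* Add a unit vector $f$ orthogonal to $\mathbb R^d$. Let $T$ be large and $\theta=T^{-2}$. Put $\tilde\mu_0=e_0$ and $\tilde v_0=Tf$, and for $l\ge1$ put

$$\tilde\mu_l=\mu_l+\sqrt{1-|\mu_l|^2}\,f,\qquad\tilde v_l=v_l-\frac{\mu_l\cdot v_l}{\sqrt{1-|\mu_l|^2}}\,f .$$

Then $|\tilde\mu_l|=1$ and $\tilde v_l\perp\tilde\mu_l$. Each $l$ contributes two directions. The first is observed at the two points $\sqrt{1-\theta^2|\tilde v_l|^2}\,\tilde\mu_l\pm\theta\tilde v_l$, and the second at their antipodes. Thus $n=2$ and $K=2J+2$.

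By (F4) and (F2),

$$K\theta^{-2}F(c)=\sum_{l=0}^J\Omega_l(c)(\tilde v_l\cdot c)^2,\qquad\Omega_l\ge\tfrac12 .$$

For $l\ge1$ and $|\tilde\mu_l\cdot c|\le1/2$, the table in Section 2 gives

$$\Omega_l(c)=\frac{\chi}{1-(\tilde\mu_l\cdot c)^2}+O(\theta),$$

where $\chi=1$ for the naive loss and $\chi=2$ otherwise.

For $c\perp f$ the term $l=0$ vanishes, and $K\theta^{-2}F(c)=\chi\Gamma(c)+O(d\theta)\le10$. Because of the term $l=0$, a minimizer therefore has $|c\cdot f|\le5/T$. Replacing it by its normalized projection onto $\mathbb R^d$ removes that term and changes the others by $O(d/T)$ in total. Hence

$$K\theta^{-2}F^*=\chi\min\Gamma+O(d/T).$$

Take $T$ to be a large multiple of $dM^{10}$. An $\epsilon$-fit with $\epsilon=M^{-10}/C$ then decides whether there is a $k$-clique. The instance has polynomial size, and $\epsilon$ depends only on $k$. ∎

**Proof of Corollary 5.** Scale so that $|p_i|\le1$. The optimal sum $S^*$ is then at most $n$. Put $T=2\sqrt n$, and choose a rational $\theta>0$ with $\theta^2(1+T)^2\le\epsilon\le1/2$.

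Map $p$ to the inverse stereographic image of $\theta p$ in $S^m$. Spheres and hyperplanes correspond to subspheres, and the spherical metric pulls back to $2\theta|dp|/(1+\theta^2|p|^2)$. So if $p_i$ has distance $d_i$ from a sphere or hyperplane, its intrinsic residual lies between $2\theta\min(d_i,T)/(1+\epsilon)$ and $2\theta d_i$.

Apply Theorem 3(i) with $K=1$ and the intrinsic loss. The resulting fit satisfies

$$\sum_i\min(d_i,T)^2\le(1+\epsilon)^3S^*<T^2 .$$

Hence no $d_i$ reaches $T$, and rescaling $\epsilon$ completes the proof. ∎
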